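# The locality gap of path local search for *k*-level facility location problem with submodular penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far local search on facility paths can go for the metric $k$-level facility location problem with submodular penalties. A move opens at most $q$ and closes at most $q$ facilities on each level, and chooses a new set of rejected clients. Suppose that the penalty function has curvature at most $\kappa<1$. For every $q\ge1$, the locality gap is exactly $\max\{9,3/(1-\kappa)\}$ for two levels and exactly $\max\{11,3/(1-\kappa)\}$ for three levels. In general it is bounded independently of $k$, and it tends to $\max\{13,3/(1-\kappa)\}$ when both $k$ and $q$ grow. For linear penalties and the best cost scaling, the worst gap over all $k$ tends to $3+\sqrt{10}$ as $q$ grows. We also show that the path augmentation algorithm of Zhang, Yuan, Xu and Li, with each facility charged when it is first opened, has ratio at least 3 for every $k\ge2$, contrary to the stated ratio 2.9444.

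**Keywords** Locality gap · Submodular penalties · Greedy augmentation · $k$-level facility location problem

**Mathematics Subject Classification** 90C27 · 68W25

## 1 Introduction

Local search is well understood for the metric uncapacitated facility location problem (UFLP). Korupolu et al. (2000) proved a constant guarantee for adding, dropping and swapping facilities. Arya et al. (2004) showed that the locality gap, the worst ratio between a local and a global optimum, is exactly 3. The cost scaling of Charikar and Guha (2005) improves the guarantee to $1+\sqrt2$. Guha and Khuller (1999) introduced greedy augmentation and proved the hardness bound 1.463, which is now known to be attained (Hajiaghayi et al. 2026).

For the $k$-level problem, Aardal et al. (1999) obtained the ratio 3 by LP rounding, and Byrka and Rybicki (2012) improved it for each fixed $k$. Ageev et al. (2004) obtained the combinatorial ratio 3.27 by a reduction that treats paths as facilities. Krishnaswamy and Sviridenko (2012) proved the hardness bounds 1.539 for $k=2$ and 1.61 for general $k$. For the $k$-level problem with submodular penalties ($k$-FLPSP), Li et al. (2012) gave a primal-dual 6-approximation and Li et al. (2015) gave an LP-rounding 3.314-approximation. Following the single-level method of Li et al. (2013), Zhang et al. (2023) regarded each path as one facility and improved a scaled primal-dual solution by two local operations: adding a path and enlarging the rejected set. They stated the ratio 2.9444 for constant $k$, and asked how the cost of a facility shared by many paths should be analysed.

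In this paper, we find the limit of such operations. We allow any fixed number $q$ of paths to be added and dropped at once, together with an arbitrary change of the rejected set. Let $G(k,q,\kappa)$ be the locality gap for penalties of curvature at most $\kappa<1$, and put $\lambda=1/(1-\kappa)$. For all $k\ge2$ and $q\ge1$ we prove

$$\max\{13-2^{4-k},\,3\lambda\}\ \le\ G(k,q,\kappa)\ \le\ \max\{13+3\eta_q,\,(3+\eta_q)\lambda\},$$

where $\eta_q=O(1/\sqrt{\log(q+1)})$ does not depend on $k$ (Theorems 1 and 4). The lower bound is exact for $k=2,3$ (Theorem 3). The results for $\lambda=1$ also hold without penalties. Thus the gap 3 of Arya et al. becomes 9 and then 11, but does not keep growing linearly with the number of levels. For linear penalties and scaling factor $\delta$, the worst gap over all $k$ tends to $3+\max\{\delta,10/\delta\}$ as $q\to\infty$ (Theorem 5). We know of no earlier determination of a locality gap for $k\ge2$, nor of a bound independent of $k$. Finally, a star metric shows that the algorithm of Zhang et al. has ratio at least 3, even when our larger moves are appended to it (Theorem 2).

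The upper bounds adapt the client pairing of Arya et al. (2004). The factor 3 in Lemma 3 is the one in the path reduction of Ageev et al. (2004). These ideas, applied level by level, give a bound linear in $k$. The main new step is a packing inequality for trees (Lemma 9), which removes the dependence on $k$. We combine it with a decomposition in the spirit of heavy paths (Sleator and Tarjan 1983) and with the shifting technique (Baker 1994).

## 2 Problem statement and notation

The clients $\mathcal D$ and the facility sets $\mathcal F^1,\dots,\mathcal F^k$ lie in a metric space with distance $c$, and they may share locations. Facility $i$ has opening cost $f_i\ge0$. A path is a tuple $p=(i_1,\dots,i_k)$ with $i_t\in\mathcal F^t$. Serving client $j$ by $p$ costs

$$c_{jp}=c_{ji_1}+\sum_{t=2}^k c_{i_{t-1}i_t}.$$

The penalty function $h$ on subsets of $\mathcal D$ is nondecreasing and submodular, with $h(\emptyset)=0$.

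A solution $(X,S)$ opens the facilities in $X$ and rejects the clients in $S$. Every other client $j$ uses a cheapest open path, of cost $C_j$. The total cost is $F+C+h(S)$, where $F=\sum_{i\in X}f_i$ and $C=\sum_{j\notin S}C_j$. We abbreviate sums over sets as $f(Z)$, $C(J)$ and so on, and we write $a^+=\max\{a,0\}$.

Let $\pi_j=h(\{j\})$. The function $h$ has *curvature* at most $\kappa<1$ (Conforti and Cornuéjols 1984) if, with $\lambda=1/(1-\kappa)$,

$$\pi_j/\lambda\le h(S\cup\{j\})-h(S)\le\pi_j\qquad\text{for all } S \text{ and } j\notin S. \tag{1}$$

Linear penalties have $\lambda=1$. The problem without penalties corresponds to sufficiently large linear penalties.

A *$q$-move* opens at most $q$ facilities on each level, closes at most $q$ facilities on each level, and replaces $S$ by any set. A feasible solution is a *$q$-local optimum* if no $q$-move lowers its cost. The *locality gap* $G(k,q,\kappa)$ is the supremum of the cost of a $q$-local optimum divided by the optimal cost, over all $k$-level instances of curvature at most $\kappa$.

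## 3 Local search algorithm and lower bounds

**Algorithm 1**

**Step 0.** Multiply the opening costs and the penalty function by $\delta>0$.

**Step 1.** Take any feasible solution.

**Step 2.** While some $q$-move lowers the scaled cost, perform it. Output the last solution.

For fixed $k$ and $q$, a best move can be found in polynomial time: enumerate the changes of $X$, and find $S$ by submodular minimization (Fujishige 2005). We take $\delta=1$ unless stated otherwise.

**The main example.** Fix $k\ge2$, $q\ge1$, $0<\theta<1$ and an integer $n\ge5qk/(1-\theta)$. Choose heights $0<x_1<\dots<x_k=L$ such that

$$L\ge3,\qquad g_t:=x_{t+1}-x_t\le\min\{1,x_t\}\quad(1\le t<k). \tag{2}$$

The metric is the shortest-path metric of the following graph.

- There is a rooted tree whose leaves are the clients, at height 0. Its nodes at height $x_t$ are level-$t$ facilities. Each node of level $t<k$ has $n$ children, and the root has $n^2$ children.
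- The subtrees at the children of the root are divided into $n$ *groups* of $n$ subtrees. Each group has a *hub*, a level-$k$ facility at height $-1$, which is adjacent to the $n^k$ clients of the group.
- The length of each edge is the difference between the heights of its ends.

A tree node of level $t<k$ costs $2\theta g_tn^t$. The root costs $\theta(L+1)n^{k+1}$, and each hub costs $(L-2-\theta)n^k$. At every client there are also free facilities of levels $1,\dots,k-1$. Penalties are linear, and so large that rejecting one client costs more than the whole solution in the next lemma.

**Lemma 1** *Opening exactly the tree nodes and serving all clients is a $q$-local optimum. Per client, its opening cost is $\theta(3L+1-2x_1)$ and its connection cost is $L$. Another solution has opening cost $L-2-\theta$ and connection cost 1 per client.*

*Proof* The opening cost per client is $\theta(L+1)+2\theta\sum_tg_t$, as stated. The other solution opens all hubs and all free facilities.

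Consider a $q$-move. We may assume that it rejects nobody. Put $m=qk$, and *mark* each client at which the move opens a free facility. At most $m$ clients are marked and at most $m$ nodes are closed. We view the route of a client as a walk in the graph.

*Case 1. No hub is opened.* Every walk ends at the root, so its length is $L$ plus twice its total descent in height.

Let $v$ be a closed node, of level $t<k$. At least $n-2m$ of the subtrees at the children of $v$ contain neither a closed node nor a marked client. Let $J_v$ be the set of clients in these subtrees. Then $|J_v|\ge\theta n^t$. The sets $J_v$ are disjoint, because $v$ is the lowest closed ancestor of each client in $J_v$.

We claim that the walk of each $j\in J_v$ descends by at least $g_t$. If it visits a hub, it descends by at least $1\ge g_t$. Otherwise it stays in the tree and visits an open level-$t$ facility. If this is a tree node other than $v$, the walk descends from height at least $x_{t+1}$ to height $x_t$. If it is at a marked client, the walk passes through $v$ and then descends by $x_t\ge g_t$.

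Thus the clients of $J_v$ pay at least $2\theta g_tn^t=f_v$ more than before. No client pays less, so the move does not improve the solution.

*Case 2. Exactly $s$ hubs are opened, where $1\le s\le q$.* A client in a group without an open hub must walk to the root vertex, so it pays at least $L$. If the root is closed, it pays at least $2L+1$. In that event these clients pay at least $(n-s)n^k(L+1)$ more in total, which is at least the cost of the root.

At most $mn^{k-1}$ clients share their level-$(k-1)$ ancestor with a marked client. Every other client pays at least 3. This is clear if its walk ends at the root. If the walk ends at a hub, consider its level-$(k-1)$ facility. Either this is a tree node, at height $x_{k-1}\ge2$, or it is at a marked client at distance at least 2. In both cases, reaching it and then a hub costs at least 3.

Hence the groups with open hubs save at most $s(L-3)n^k+3mn^{k-1}$ in connection cost. Closing nodes other than the root saves at most $2mn^{k-1}$. The hubs cost $s(L-2-\theta)n^k$, so the total change is at least $(1-\theta)n^k-5mn^{k-1}\ge0$. □

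**Lemma 2** *For $k\ge2$, $q\ge1$ and $0\le\kappa<1$, we have $G(k,q,\kappa)\ge3\lambda$.*

*Proof* Take $n>q$ stars, each with $n$ clients at distance 1 from its centre. Join the centres pairwise by edges of length $3\lambda$. Each centre is a level-$k$ facility of cost $2q$. At every client there are free facilities of all lower levels. Let

$$h(S)=3|S|+3(\lambda-1)\min\{|S|,\,n^2-qn\}.$$

This function is submodular and satisfies (1) with $\pi_j=3\lambda$.

Open nothing and reject everybody. Suppose that a move serves a nonempty set $J_1\cup J_2$, where $J_1$ lies in stars with open centres and $J_2$ lies in the other stars. Since $|J_1|\le qn$, the penalty falls by at most $3|J_1|+3\lambda|J_2|$.

The move pays at least $2q$ for a centre and at least $3\lambda$ for each client of $J_2$. Each client of $J_1$ pays at least 3, except for at most $q$ clients whose own level-1 facility is open, and these pay at least 1. So the move does not improve the solution.

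This local optimum costs at least $3\lambda(n^2-qn)$, while opening everything costs $n^2+2qn$. Let $n\to\infty$. □

**Theorem 1** *For $k\ge2$, $q\ge1$ and $0\le\kappa<1$,*

$$G(k,q,\kappa)\ge\max\{13-2^{4-k},\,3\lambda\}.$$

*In particular, the gap is unbounded if the curvature is unrestricted.*

*Proof* Take $L=3$ and $x_t=2^{t+2-k}$ for $t<k$. These heights satisfy (2). As $\theta\to1$, the ratio in Lemma 1 tends to $13-2x_1=13-2^{4-k}$. The other bound is Lemma 2. □

We next consider the particular starting solution of Zhang et al. (2023). Their Algorithm 3 runs a dual ascent on the scaled instance and scans the temporarily open level-$k$ facilities in order of opening time $t_i$. It discards $i$ if a facility already kept is within distance $3t_i$, and otherwise opens the predecessor path of $i$. It then adds paths or rejects clients while the gain is positive. We read their path cost $f'_p$ as the cost of the facilities of $p$ that are not yet open, since this is what adding $p$ costs.

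**Theorem 2** *For every $k\ge2$ and every scaling factor $\delta>0$, Algorithm 3 of Zhang et al. (2023), read in this way, has approximation ratio at least 3. For any fixed $q$, this remains true if improving $q$-moves are applied to its output.*

*Proof* Take a star with centre $o$, leaves $a_1,\dots,a_n$ at distance 1 from $o$, and a leaf $b$ at distance 2 from $o$. Put one client at each leaf. Each $a_i$ has facilities of levels $1,\dots,k-1$, and $b$ has facilities of all $k$ levels. Each of these costs $1/n$. The centre is a level-$k$ facility of cost $2q+1$. Take $n>k\max\{1,\delta\}$ and very large linear penalties.

In the dual ascent, the client at $b$ pays for the whole path at $b$ by time $k\delta/n<1$. No client reaches $o$ before time 1. So if $o$ opens temporarily, it is discarded, because $c_{ob}=2\le3t_o$. Exactly the path at $b$ is opened, and the connection cost is $3n$.

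This solution is a $q$-local optimum. Closing facilities saves less than 1 in total. If a move does not open $o$, no connection cost falls, and closing a facility at $b$ costs the client there at least 6. If a move opens $o$, it pays $2q+1$. Then only clients whose own level-1 facility is newly opened can gain. There are at most $q$ of them, and each gains at most 2.

The augmentation therefore stops at once. Opening everything costs at most $n+2q+k+1$, so the ratio tends to at least 3 as $n\to\infty$. □

The step that fails in that paper is its Lemma 13. Its proof charges a shared facility once over all paths of the comparison solution. However, each of these paths must pay for the facility in full when it is added alone. Lemma 3 below gives a valid accounting.

## 4 Analysis

Let $(X,S)$ be a $q$-local optimum. Let $(X^*,S^*)$ be any feasible solution, with costs $F^*$, $C^*=\sum_jC_j^*$ and $h^*=h(S^*)$.

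In each solution, give every open facility below level $k$ a *parent*: the next facility on a shortest open path to level $k$. Route the clients along parents and discard unused facilities. This gives a *local forest* and a *comparison forest*, with roots on level $k$ and leaves on level 1. An unused facility of $X$ costs 0, since closing it is a move. So the local forest has cost $F$.

For a node $v$ of the local forest, let $\mathrm{pa}(v)$ be its parent, $T_v$ its subtree, and $\mathcal D(v)$ the set of clients routed through it. Let $d$ denote distance along the edges of a local tree. Put

$$B=\mathcal D\setminus(S\cup S^*),\qquad A=S^*\setminus S,\qquad R=S\setminus S^*,\qquad\Gamma=\pi(A)-C(A).$$

Define $e_j=(C_j-3C_j^*)^+$ for $j\in B$, and $e_j=(\pi_j/\lambda-3C_j^*)^+$ for $j\in R$.

**Lemma 3** *We have $C_j\le\pi_j$ for $j\in A$. For each comparison tree $O$, the sum of $e_j$ over the clients of $O$ is at most $f(O)$.*

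*Proof* The first claim holds because rejecting $j$ is a move.

For the second, open a shortest leaf-to-root path of $O$. A client $j$ of $O$ can walk to the root, down this path and up again, so the path serves it at cost at most $3C_j^*$. Assign to this path all clients of $O$ with $e_j>0$, removing them from $S$ if necessary. By (1), each saves at least $e_j$. The move pays at most $f(O)$ and does not lower the cost. □

Consequently $e(B)+e(R)\le F^*$, and

$$C\le3C^*(B)+e(B)+C(A),\qquad h(S)\le\pi(S\cap S^*)+3\lambda C^*(R)+\lambda e(R). \tag{3}$$

By (1), we also have $\pi(S^*)\le\lambda h^*$.

**Lemma 4** *Suppose that a set $Z\subseteq T_v$ is closed. Let the path of client $j$ contain $u\in T_v$ and no node of $Z$ strictly below $u$. Let $u'\notin T_v$ be a node of the same tree on the level of $u$, and let $w$ be the lowest common ancestor of $u'$ and $v$. Then $j$ can still be served at cost at most $C_j+2d(u',w)$.*

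*Proof* The client keeps its facilities below $u$, and then uses $u'$ and the ancestors of $u'$. None of these is in $Z$. They are visited in order by the walk that follows the old path to $w$, descends to $u'$, and climbs to the root. □

We now pair clients. Let $V$ be a set of local nodes on one level, so that the sets $\mathcal D(v)$, $v\in V$, are disjoint. Choose a maximal matching on $B\cap\bigcup_{v\in V}\mathcal D(v)$ in which partners $j,j'$ belong to the same comparison tree but to different sets $\mathcal D(v)$. Let $U(v)$ be the set of unmatched clients in $B\cap\mathcal D(v)$. By maximality, the unmatched clients of any one comparison tree all lie in a single $U(v)$.

When nodes of $T_v$ are closed, a matched client $j\in\mathcal D(v)$ can use the path of $j'$ at cost at most $C_j^*+C_{j'}^*+C_{j'}$. The clients of $A\cap\mathcal D(v)$ can be rejected. These changes raise the cost by at most

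$$\beta(v)=\sum_{j\in\mathcal D(v)\text{ matched}}(C_j^*+C_{j'}^*+C_{j'}-C_j)+\sum_{j\in A\cap\mathcal D(v)}(\pi_j-C_j).$$

The terms $C_{j'}-C_j$ cancel in pairs, so

$$\sum_{v\in V}\beta(v)\le2\sum_{j\text{ matched}}C_j^*+\Gamma. \tag{4}$$

For $j\in\mathcal D(v)$, let $y_j$ be the length of its route from $j$ to $v$. If $U(v)\ne\emptyset$, choose $j_v\in U(v)$ minimizing $y_j+C_j^*$, and let $O_v$ be its comparison tree. Otherwise put $O_v=\emptyset$. The nonempty trees $O_v$ are distinct.

**Lemma 5** *If $v\in V$ and $Z\subseteq T_v$ has at most $q$ nodes on each level, then*

$$f(Z)\le\beta(v)+f(O_v)+\sum_{j\in U(v)}(2y_j+C_j^*-C_j).$$

*If $q\ge2$, the term of each client of $O_v$ in the last sum may be replaced by $3C_j^*$.*

*Proof* Close $Z$, and treat the matched clients and the clients of $A$ as above. If $U(v)\ne\emptyset$, then open the comparison path of $j_v$. A client $j\in U(v)$ can use it by way of $v$ and $j_v$, at cost at most

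$$y_j+y_{j_v}+C_{j_v}^*\le2y_j+C_j^*.$$

If $q\ge2$, open also a shortest leaf-to-root path of $O_v$. It serves each client of $O_v$ at cost at most $3C_j^*$, and the two paths together cost at most $f(O_v)$. Local optimality gives both claims. □

A *core* of a local tree is a set of its nodes with at most $q$ nodes on each level.

**Lemma 6** *Choose a core in each local tree. The total cost of the cores is at most $2F^*+4C^*(B)+\Gamma$. If $q\ge2$, it is at most $F^*+4C^*(B)+\Gamma$.*

*Proof* Let $V$ be the set of roots, and apply Lemma 5 to each core. Here $y_j=C_j$, so the term of an unmatched client is $C_j+C_j^*\le4C_j^*+e_j$. Summing, and using (4) and Lemma 3, gives the first bound.

For $q\ge2$, use the second form of Lemma 5. A comparison tree $O$ then contributes either $f(O)$, if it is some $O_v$, or the values $e_j$ of its unmatched clients, but never both. In either case it contributes at most $f(O)$. □

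**Lemma 7** *For all $k\ge2$ and $q\ge1$, we have $F\le(k+1)F^*+(2k+2)C^*(B)+k\Gamma$.*

*Proof* In each local tree, form a core by choosing on each level one node nearest to the root under $d$. Fix $t<k$, and let $V$ be the set of level-$t$ nodes outside the cores.

Let $v\in V$ and $j\in\mathcal D(v)$. The level-$t$ core node of the tree of $v$ is within distance $C_j-y_j$ of the root. Close $v$, and send the clients of $U(v)$ through that core node. Lemma 4 gives

$$f_v\le\beta(v)+\sum_{j\in U(v)}2(C_j-y_j).$$

Average this with Lemma 5 for $Z=\{v\}$. The lengths $y_j$ cancel, and we obtain

$$f_v\le\beta(v)+\frac{f(O_v)}2+\sum_{j\in U(v)}\frac{C_j+C_j^*}2\le\beta(v)+\frac{f(O_v)}2+\sum_{j\in U(v)}\Big(2C_j^*+\frac{e_j}2\Big).$$

By (4), $f(V)\le F^*+2C^*(B)+\Gamma$. Add these $k-1$ inequalities to Lemma 6. □

**Theorem 3** *For every $q\ge1$ and $0\le\kappa<1$,*

$$G(2,q,\kappa)=\max\{9,3\lambda\},\qquad G(3,q,\kappa)=\max\{11,3\lambda\}.$$

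*Proof* We have $k\Gamma+C(A)+\pi(S\cap S^*)\le k\pi(S^*)\le k\lambda h^*$. So Lemma 7 and (3) give

$$F+C+h(S)\le(k+1+\lambda)F^*+(2k+5)C^*(B)+3\lambda C^*(R)+k\lambda h^*.$$

For $k\in\{2,3\}$, every coefficient is at most $\max\{2k+5,3\lambda\}$. Theorem 1 gives the matching lower bound. □

To remove the dependence on $k$, we close many levels in one move. We will show that the nodes outside a suitable core cost little more than twice the connection cost when $q$ is large.

Fix a local tree $T$ with root $\rho$. Put $\mu(v)=|\mathcal D(v)|$ and

$$W=\sum_{v\ne\rho}\mu(v)\,d(v,\mathrm{pa}(v))\le C(\mathcal D(\rho)).$$

Fix a shortest leaf-to-root path, called the *spine*, and let $H$ be its length. Then $H\mu(\rho)\le W$. While the spine is open, any client of $T$ can use it at extra cost at most $2H$.

For $v\ne\rho$ and $u\in T_v$, let $b(v,u)$ be the minimum of $H$ and all distances $d(u',w)$ with $u',w$ as in Lemma 4. If the set $Z$ in that lemma avoids the spine, the client's extra cost is at most $2b(v,u)$.

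We compare this detour with the part of the path that it replaces. Fix $0<\varepsilon\le1$ and define

$$r(v)=\max\big\{b(v,u)-d(u,\mathrm{pa}(v)):\ u\in T_v,\ b(v,u)>(1+\varepsilon)d(u,\mathrm{pa}(v))\big\},$$

with $r(v)=0$ if there is no such $u$. Thus

$$b(v,u)\le(1+\varepsilon)d(u,\mathrm{pa}(v))+r(v)\qquad\text{for all }u\in T_v. \tag{5}$$

If $r(v)>0$, let $u_v$ attain the maximum and put $\ell_v=d(u_v,\mathrm{pa}(v))$. Then

$$b(v,u_v)=\ell_v+r(v),\qquad\ell_v<r(v)/\varepsilon,\qquad r(v)\le H. \tag{6}$$

Regard the edges of $T$ as line segments, and attach an extra edge of length $H$ above $\rho$. Let $I_v$ be the segment of length $r(v)/4$ that starts at $\mathrm{pa}(v)$ and goes upward. Call two nodes *incomparable* if neither is an ancestor of the other.

**Lemma 8** *Let $\sigma>0$, and let $z$ be an interior point of an edge. In any family of pairwise incomparable nodes $v$ with $\sigma\le r(v)<2\sigma$, at most $5/\varepsilon$ nodes have $z\in I_v$.*

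*Proof* Take two such nodes $v,v'$ with $z\in I_v\cap I_{v'}$. Name them so that the level of $u_{v'}$ is at most the level of $u_v$. Their lowest common ancestor $w$ lies between $\mathrm{pa}(v')$ and $z$, so $d(\mathrm{pa}(v'),w)\le r(v')/4<\sigma/2$.

The path from $u_{v'}$ to $w$ contains a node $u'$ on the level of $u_v$. This node is outside $T_v$, and its lowest common ancestor with $v$ is $w$. Hence

$$\ell_v+r(v)=b(v,u_v)\le d(u',w)\le\ell_{v'}+\sigma/2.$$

So any two of the numbers $\ell_v$ differ by at least $\sigma/2$. By (6), they all lie in $[0,2\sigma/\varepsilon)$. There are therefore at most $4/\varepsilon+1\le5/\varepsilon$ of them. □

Define the *rank* of a node as $\mathrm{rk}(v)=\lfloor\log_2\mu(v)\rfloor$, and put $\Delta(v)=\mathrm{rk}(\mathrm{pa}(v))-\mathrm{rk}(v)\ge0$.

**Lemma 9** *We have*

$$\sum_{v\ne\rho}\Delta(v)\,\mu(v)\,r(v)\le\frac{3584}{\varepsilon}\,W.$$

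*Proof* Call $v$ *active* if $\Delta(v)\ge1$ and $r(v)>0$. Only active nodes contribute to the sum. Distinct active nodes of equal rank are incomparable, since ranks never decrease toward the root.

A *strand* is a maximal connected set of nodes of equal rank, together with the edge above each of these nodes. At most one child of a node has the rank of that node, so each strand is a vertical path. Writing $|Q|$ for the length of strand $Q$, we have

$$\sum_Q2^{\mathrm{rk}(Q)}|Q|\le W+H\mu(\rho)\le2W. \tag{7}$$

Let $v$ be active. The strands that meet $I_v$ in positive length have distinct ranks $\mathrm{rk}(v)+i$, with $i\ge\Delta(v)\ge1$. Call such a strand *short for $v$* if $|Q|<r(v)/(16i^2)$. The short strands have total length at most $r(v)/8$, which is half of the length of $I_v$. Therefore

$$r(v)\le8\sum_{Q\text{ not short for }v}|I_v\cap Q|. \tag{8}$$

Now fix a strand $Q$ of rank $a$ and an integer $i\ge1$. Let $N(Q,i)$ be the set of active nodes $v$ of rank $a-i$ with $|I_v\cap Q|>0$ and $r(v)\le16i^2|Q|$. These are incomparable descendants of the top node of $Q$. Each carries at least $2^{a-i}$ clients, and the top node carries fewer than $2^{a+1}$. Hence $|N(Q,i)|\le2^{i+1}$.

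The nodes of $N(Q,i)$ with $r(v)<2^{-i}|Q|$ thus contribute at most $|Q|/2$ to $\sum_v|I_v\cap Q|$. For the other nodes, $r(v)/|Q|$ lies in $[2^{-i},2^{i+5})$, so $r(v)$ lies in one of $2i+5$ ranges of the form $[\sigma,2\sigma)$. Integrating Lemma 8 over $z\in Q$, each range contributes at most $5|Q|/\varepsilon$. Hence

$$\sum_{v\in N(Q,i)}|I_v\cap Q|\le\frac{10i+26}{\varepsilon}\,|Q|.$$

Each $v\in N(Q,i)$ has $\Delta(v)\le i$ and $\mu(v)<2^{a-i+1}$. Using (8) and then (7),

$$\sum_{v\ne\rho}\Delta(v)\mu(v)r(v)\le\frac{16}{\varepsilon}\sum_{i\ge1}\frac{10i^2+26i}{2^i}\sum_Q2^{\mathrm{rk}(Q)}|Q|\le\frac{16\cdot112\cdot2}{\varepsilon}\,W.$$

This is the claimed bound. □

Put $\eta_1=7172$, and $\eta_q=7170/\sqrt{\lfloor\log_2q\rfloor}$ for $q\ge2$.

**Lemma 10** *Every local tree $T$ has a core $K$ such that $f(T\setminus K)\le(2+\eta_q)W$.*

*Proof* Let $M=\max\{1,\lfloor\log_2q\rfloor\}$ and $\varepsilon=M^{-1/2}$. For $\tau\in\{0,\dots,M-1\}$, cut the edge above each $v\ne\rho$ for which

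$$\lfloor(\mathrm{rk}(v)+\tau)/M\rfloor\ne\lfloor(\mathrm{rk}(\mathrm{pa}(v))+\tau)/M\rfloor.$$

For a uniformly random $\tau$, this happens with probability at most $\Delta(v)/M$. By Lemma 9, we can fix $\tau$ so that

$$\sum_{v:\text{ the edge above }v\text{ is cut}}\mu(v)r(v)\le\frac{3584}{\varepsilon M}\,W. \tag{9}$$

Call the resulting components *pieces*. The ranks in a piece lie in some interval $[a,a+M-1]$. Its top node carries fewer than $2^{a+M}$ clients, and its nodes on any one level carry disjoint sets of at least $2^a$ of these clients. So a piece has at most $2^M-1\le q$ nodes on each level.

Consider a piece with top node $v\ne\rho$. Closing its nodes outside the spine is a $q$-move. For $j\in\mathcal D(v)$, let $u(j)$ be the lowest node of the piece on the path of $j$. By local optimality, Lemma 4 and (5), the closed nodes cost at most

$$2\sum_{j\in\mathcal D(v)}b(v,u(j))\le2(1+\varepsilon)\sum_{j\in\mathcal D(v)}d(u(j),\mathrm{pa}(v))+2\mu(v)r(v).$$

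For a fixed client, the segments from $u(j)$ to $\mathrm{pa}(v)$ for different pieces are edge-disjoint. Summing over the pieces and using (9), the nodes outside both the spine and the root piece cost at most

$$\Big(2+2\varepsilon+\frac{7168}{\varepsilon M}\Big)W=\Big(2+\frac{7170}{\sqrt M}\Big)W.$$

If $q\ge2$, let $K$ be the union of the spine and the root piece. It has at most $2^M\le q$ nodes on each level.

If $q=1$, let $K$ be the spine. Closing the rest of the root piece is a move, after which every client of $T$ can use the spine. So these remaining nodes cost at most $2H\mu(\rho)\le2W$. □

**Theorem 4** *For all $k\ge2$, $q\ge1$ and $0\le\kappa<1$,*

$$G(k,q,\kappa)\le\max\{13+3\eta_q,\,(3+\eta_q)\lambda\}.$$

*Hence $G(k,q,\kappa)\to\max\{13,3\lambda\}$ when $k$ and $q$ both tend to infinity.*

*Proof* Write $\eta=\eta_q$. Lemmas 6 and 10 give

$$F\le2F^*+4C^*(B)+\Gamma+(2+\eta)C.$$

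Since $C(A)\le\pi(A)$, we have $\Gamma+(3+\eta)C(A)+\pi(S\cap S^*)\le(3+\eta)\pi(S^*)$. Together with (3), this yields

$$F+C+h(S)\le\big(2+\max\{3+\eta,\lambda\}\big)F^*+(13+3\eta)C^*(B)+3\lambda C^*(R)+(3+\eta)\lambda h^*.$$

Every coefficient is at most the claimed bound. The limit follows from Theorem 1 and $\eta_q\to0$. □

Lastly, we allow scaling. Let $G_\delta(q)$ be the worst ratio, in the original costs, of an output of Algorithm 1 with parameters $\delta$ and $q$. The supremum is taken over all $k\ge2$ and all instances with linear penalties.

**Theorem 5** *For every $\delta>0$ and $q\ge2$,*

$$3+\max\Big\{\delta,\frac{10}\delta\Big\}\le G_\delta(q)\le3+\max\Big\{\delta+\eta_q,\frac{10+3\eta_q}\delta\Big\}.$$

*The lower bound also holds for $q=1$. The best limit as $q\to\infty$ is $3+\sqrt{10}$, attained at $\delta=\sqrt{10}$.*

*Proof* Write $\eta=\eta_q$. For $\lambda=1$ and $q\ge2$, inequality (3), Lemma 10 and the second bound of Lemma 6 show that every $q$-local optimum satisfies

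$$C\le F^*+h^*+3C^*,\qquad F+h(S)\le(3+\eta)(F^*+h^*)+(10+3\eta)C^*.$$

Apply these inequalities to the scaled instance, divide the second by $\delta$, and add them. In the original costs,

$$F+C+h(S)\le(3+\eta+\delta)(F^*+h^*)+\Big(3+\frac{10+3\eta}\delta\Big)C^*.$$

For the lower bound, divide the opening costs and penalties in Lemma 1 by $\delta$. Its local optimum is then a possible output of Algorithm 1. As $\theta\to1$, the ratio tends to

$$\frac{3L+1-2x_1+\delta L}{L-3+\delta}.$$

With the heights of Theorem 1, this equals $3+(10-2^{4-k})/\delta$. With $x_t=t$ and $L=k\ge3$, which also satisfy (2), it equals $(3k-1+\delta k)/(k-3+\delta)$. As $k\to\infty$, these values tend to $3+10/\delta$ and $3+\delta$. □

## 5 Conclusion

Treating paths as facilities does not carry the single-level guarantees of local search over to $k$-FLPSP. Shared facilities replace the term $C^*$ in the usual augmentation inequality by $3C^*$. With linear penalties, the locality gap is 9 for two levels, 11 for three levels, and 13 in the limit of large $k$ and $q$. General submodular penalties make it unbounded.

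Our lower bounds are unconditional, but they concern moves of bounded size and are not hardness results for $k$-FLPSP itself. The exact gap for fixed $k\ge4$ and fixed $q$ remains open. We have not optimized the constants in $\eta_q$, and we do not know the true rate of convergence in $q$.
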